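\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{proposition}{Proposition}

\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\dens}{dens}
\DeclareMathOperator{\tr}{tr}
\newcommand{\items}{\mathcal{M}}
\newcommand{\agents}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}

\title{On the Efficiency of Envy-Free Allocations\\ under Random Renaming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much efficiency must be given up for envy-freeness when $m$ indivisible items are divided among $n$ agents. We work in the model of Benad\`e, Halpern, Psomas and Verma, in which each agent applies an independent random permutation of the items to a worst-case valuation. Envy-free allocations are known to exist with high probability when $n$ is fixed and $m$ is a growing multiple of $n$. All our results concern this regime.

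We show that these existence theorems cannot be strengthened to include Pareto efficiency. Call an allocation $\alpha$-efficient if no other allocation multiplies every agent's value by more than $\alpha$. For order-consistent valuations, no finite $\alpha$ can be guaranteed together with envy-freeness, and a constant loss persists even for two submodular agents. For monotone subadditive valuations and every $n\ge2$, the best factor that can be guaranteed with high probability is exactly $2$. For two such agents, the worst-case probability that an envy-free $\alpha$-efficient allocation exists tends to $0$ if $\alpha<\sqrt2$, to $1/2$ if $\sqrt2\le\alpha<2$, and to $1$ if $\alpha\ge2$. The envy-free allocation that attains the factor $2$ gives every agent half the value of her best bundle of $m/n$ items, and hence half her maximin share. For XOS valuations, every fraction below $1-(1-1/n)^n$ is attainable. Both constants are optimal.
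\end{abstract}

\section{Introduction}

A set $\items$ of $m$ indivisible items is to be divided among a set $\agents$ of $n$ agents. Two properties are usually asked of an allocation. It should be \emph{envy-free}: nobody prefers another agent's bundle to her own. It should also be \emph{efficient}: it should not be possible to make everybody better off. In the worst case, even the first property cannot be guaranteed.

For random additive valuations one can have both. Dickerson et al.~\cite{DGK} and Bai and G\"olz~\cite{BG} show, under mild assumptions on the distributions, that an envy-free and Pareto efficient allocation exists with high probability once $m\in\Omega(n\log n)$. To go beyond additivity, Benad\`e et al.~\cite{BHPV} introduced \emph{random renaming}: an adversary fixes a valuation for every agent, and each agent then permutes the items independently and uniformly at random. For large $m$ divisible by $n$, they prove that envy-free allocations exist with high probability for order-consistent valuations, and for two agents with arbitrary valuations. Manurangsi~\cite{Man} extended the second result to any fixed number of agents. These theorems make no claim about Pareto efficiency.

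This paper asks how much of the efficiency guarantee of the additive setting can be recovered under random renaming.

\subsection{Our Contribution}

Throughout, $n\ge2$ is fixed and $m$ tends to infinity through multiples of $n$. Valuations are monotone unless we say otherwise. An allocation is \emph{$\alpha$-efficient} if no allocation gives every agent more than $\alpha$ times her current value.

\paragraph{Lower bounds.}
Renaming does not remove the conflict between fairness and efficiency. For every $\alpha$ we give an order-consistent valuation for which, with high probability, no envy-free allocation is $\alpha$-efficient. For $\alpha<\sqrt2$ this valuation is also subadditive (Theorem~\ref{thm:whp}). A second subadditive instance rules out any given $\alpha<2$ with probability tending to $1-(1-1/n)^{n-1}\ge1/2$ (Theorem~\ref{thm:two}).

These two constructions are elementary, and they use a jump in value at bundles of size $m/n$. Some loss remains without any jump. In Theorem~\ref{thm:submod} we give a submodular valuation, all of whose marginal values are $\Theta(1/m)$, for which two agents lose a (small) constant factor with high probability.

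\paragraph{The factor $2$ is tight.}
Most of the paper is spent on showing that the factor $2$ cannot be increased, for any fixed number of agents. For subadditive valuations, with high probability there is an envy-free allocation in which every agent gets at least half the value of her best bundle of $m/n$ items (Theorem~\ref{thm:shares}). Such an allocation is $2$-efficient, and it gives everyone half her maximin share. For XOS valuations, $1/2$ can be replaced by any constant below $1-(1-1/n)^n$. Neither share guarantee can be improved, even if envy is allowed. For two subadditive agents we determine the limiting worst-case probability of an envy-free $\alpha$-efficient allocation for every $\alpha$. It takes the values $0$, $1/2$ and $1$, with jumps at $\sqrt2$ and $2$ (Theorem~\ref{thm:phase}).

The allocations we need can form an exponentially small fraction of all allocations, because each agent must receive a large part of one particular bundle $T_i$. So they cannot be found in a small family of candidates fixed before the renaming, as in~\cite{Man}. Instead we reveal $T_1,\dots,T_n$ first, and prescribe how many items each agent gets from each cell of their Venn diagram. Two difficulties follow. An agent who receives much of $T_i$ may still prefer the other bundles; we then let her ask for a bundle like one of those, and show that a bounded number of such revisions suffices. Also, the prescribed allocations are strongly biased by the other agents' sets. A reverse hypercontractive inequality shows that this bias is unlikely to remove almost all the allocations that an agent accepts. The resulting theorem (Theorem~\ref{thm:general}) holds for arbitrary valuations. It does not give an efficient algorithm, or a polynomial bound on $m$ in terms of $n$.

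\subsection{Related Work}

The closest works are those of Benad\`e et al.~\cite{BHPV} and Manurangsi~\cite{Man}. The latter bounds the probability that no envy-free allocation exists by $O(n^2/m^{1/180})$. The allocation found there gives each agent a bundle from roughly the top $m^{-1/10}$ fraction of her bundles of size $m/n$; a guarantee on rank of this kind does not imply our guarantees on value. We know of no earlier bounds on the efficiency of envy-free allocations, or on maximin shares, in this model. For random additive valuations, maximin share allocations exist with high probability~\cite{KPW}.

Non-convex preferences have long been known to separate envy-freeness from efficiency~\cite{Var}. For indivisible goods, envy-freeness up to one good (EF1) is incompatible with Pareto efficiency for subadditive valuations~\cite{CKM}. Mackenzie and Suzuki~\cite{MS} show the same for two submodular agents whose valuations differ by exchanging the names of two items; see also~\cite{CN}. In those examples the adversary decides how the agents' valuations are aligned. What is new in ours is that they survive a random alignment. Barman and Suzuki~\cite{BS} prove that subadditive instances always have an EF1 allocation with half the optimal Nash welfare, which is therefore $2$-efficient, and that the Nash welfare bound is tight. Our positive result concerns exact envy-freeness, and gives a guarantee to each agent separately.

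In the worst case, the best maximin share guarantee we know of for subadditive valuations is $1/8$~\cite{MMS8}, or $1/2$ for at most four agents~\cite{CCMS}. More than $1/2$ is impossible even for XOS valuations~\cite{GHS}. Feige and Fine~\cite{FF} combine approximate maximin shares with EF1 for submodular valuations. The constants $1/2$ and $1-(1-1/n)^n$, and the idea of giving each agent a random part of the bundle she asks for, come from work on welfare maximization by Feige~\cite{Fei} and Dobzinski and Schapira~\cite{DS}.

We use two known tools: reverse hypercontractivity~\cite{MOS}, and the eigenvalue multiplicity argument of Sarnak and Xue~\cite{SX} and Gowers~\cite{Gow}. We need the first for strings with prescribed letter counts. That version is in the spirit of the Frankl--R\"odl theorem~\cite{FR} and of the invariance principle of Braverman et al.~\cite{BKLM}; we prove it directly in Appendix~\ref{app:reverse}.

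\section{Preliminaries}

Let $\agents=[n]$ and $\items=[m]$, where $m=qn$. An allocation $\cA=(A_1,\dots,A_n)$ is a partition of all the items. It is \emph{balanced} if $|A_i|=q$ for every $i$. Agent $i$ has a base valuation $v_i:2^\items\to\mathbb{R}$. Except in Section~\ref{sec:general}, valuations are monotone and vanish on $\emptyset$. The permutations $\pi_1,\dots,\pi_n$ of $\items$ are independent and uniform, and agent $i$'s valuation after renaming is $u_i(S)=v_i(\pi_i^{-1}(S))$.

An event holds \emph{with high probability} if its probability tends to $1$ as $q\to\infty$, uniformly over the base valuations under consideration. Implicit constants may depend on $n$ and on the other fixed parameters.

A valuation $v$ is \emph{subadditive} if $v(S\cup S')\le v(S)+v(S')$ for all $S,S'$. It is \emph{XOS} if it is a maximum of non-negative additive functions, and \emph{submodular} if its marginal values do not increase as the bundle grows. Submodular valuations are XOS, and XOS valuations are subadditive. Following~\cite{BHPV}, $v$ is \emph{order-consistent} (for the order $1\succ2\succ\dots\succ m$) if $v(S)\ge v(S')$ whenever $|S\cap[k]|\ge|S'\cap[k]|$ for all $k$.

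\begin{definition}[Envy-freeness]
An allocation $\cA$ is \emph{envy-free (EF)} if $u_i(A_i)\ge u_i(A_j)$ for all $i,j\in\agents$.
\end{definition}

\begin{definition}[$\alpha$-efficiency]
For $\alpha\ge1$, an allocation $\cA$ is \emph{$\alpha$-efficient} if there is no allocation $\cB$ with $u_i(B_i)>\alpha\,u_i(A_i)$ for all $i\in\agents$.
\end{definition}

Thus $1$-efficiency is weak Pareto efficiency, and our lower bounds also rule out Pareto efficiency.

\begin{definition}[Shares]
The \emph{ideal share} of agent $i$ is $\beta_i=\max_{|S|=q}v_i(S)$. Her \emph{maximin share} is the maximum of $\min_jv_i(A_j)$ over all allocations $\cA$.
\end{definition}

Neither share is affected by renaming.

\begin{observation}\label{obs:ideal}
If $u_i(A_i)\ge\beta_i/\alpha$ for all $i$, then $\cA$ is $\alpha$-efficient and gives every agent at least a $1/\alpha$ fraction of her maximin share.
\end{observation}
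\begin{proof}
Every allocation has a bundle with at most $q$ items, and each agent $i$ values that bundle at most $\beta_i$. Both claims follow.
\end{proof}

We will also use the following consequence of Hoeffding's inequality for sampling without replacement~\cite{Hoe}, applied to one agent at a time. For fixed sets $S_1,\dots,S_n\subseteq\items$, with high probability
\begin{equation}\label{eq:cells}
\Bigl|\,\bigl|\textstyle\bigcap_i\pi_i(S_i)\bigr|-m\prod_i\frac{|S_i|}{m}\Bigr|\le m^{2/3}.
\end{equation}

\section{Order-Consistent Valuations}

For $1\le t\le q$ and $1<b<c$, define the \emph{three-level} valuation $w_{t,b,c}$ by $w_{t,b,c}(\emptyset)=0$ and, for $S\ne\emptyset$,
\[
w_{t,b,c}(S)=\begin{cases}
c&\text{if }|S|>q,\\
b&\text{if }|S|\le q\text{ and }[t]\subseteq S,\\
1&\text{otherwise.}
\end{cases}
\]

\begin{observation}\label{obs:three}
The valuation $w_{t,b,c}$ is monotone and order-consistent, and it is subadditive if $c\le2$. If all agents have three-level valuations, then every EF allocation is balanced.
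\end{observation}
\begin{proof}
The value is a non-decreasing function of $|S|$ and $|S\cap[t]|$. If $c\le2$, all non-empty bundles have values in $[1,2]$, which implies subadditivity. In an unbalanced allocation, an agent with fewer than $q$ items envies an agent with more than $q$.
\end{proof}

In the rest of this section $q\ge n$ and $t=q-n+1$. If one agent receives $t$ items, there are then exactly enough items left to give $q+1$ to everyone else.

\begin{theorem}\label{thm:whp}
For every $n\ge2$ and $\alpha\ge1$ there is an order-consistent base valuation, common to all agents, such that with high probability no EF allocation is $\alpha$-efficient. If $\alpha<\sqrt2$, the valuation can be taken to be subadditive as well.
\end{theorem}
\begin{proof}
Take $w_{t,b,b^2}$ with $b>\alpha$, choosing $b=\sqrt2$ if $\alpha<\sqrt2$. Let $T_i=\pi_i([t])$. By~\eqref{eq:cells}, $T_1\cap T_2\ne\emptyset$ with high probability. Suppose this holds, and let $\cA$ be EF. Then $\cA$ is balanced, so all values are at most $b$. Some $k\in\{1,2\}$ has $T_k\not\subseteq A_k$, and hence has value $1$. Now give $T_k$ to agent $k$ and $q+1$ items to every other agent. Agent $k$ has value $b$ and the others have value $b^2$, so every value has been multiplied by at least $b$.
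\end{proof}

If the bad event only needs constant probability, subadditive agents can lose more.

\begin{theorem}\label{thm:two}
For every $n\ge2$ and $1\le\alpha<2$ there are subadditive, order-consistent base valuations such that no EF allocation is $\alpha$-efficient with probability at least $1-(1-1/n)^{n-1}-o(1)$.
\end{theorem}
\begin{proof}
Choose $\epsilon>0$ with $2-\epsilon>\alpha(1+\epsilon)$. Let $v_1=w_{t,2-\epsilon,2}$, and let $v_j=w_{1,1+\epsilon,2}$ for $j\ge2$. Put $T_1=\pi_1([t])$. With probability $1-(1-t/m)^{n-1}$, some $j\ge2$ has $\pi_j(1)\in T_1$. Suppose this holds. Agent $j$ then envies agent $1$ in every balanced allocation with $T_1\subseteq A_1$. By Observation~\ref{obs:three}, all values in an EF allocation are therefore at most $1+\epsilon$. On the other hand, if agent $1$ receives $T_1$ and every other agent receives $q+1$ items, all values are at least $2-\epsilon$. Finally, $t/m\to1/n$.
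\end{proof}

\section{Submodular Valuations}

The next valuation has a small bonus for bundles that separate two classes of items. A bundle and its complement separate the classes equally well, and this forces two agents to split the items evenly. But the bonus is larger for smaller bundles, so it is more efficient for one agent to take a high bonus and fewer items.

\begin{theorem}\label{thm:submod}
For $n=2$ there is a submodular base valuation, common to both agents and with all marginal values in $[\frac1{3m},\frac5m]$, such that with high probability no EF allocation is $1.0001$-efficient.
\end{theorem}
\begin{proof}
Fix $\chi:\items\to\{-1,0,1\}$ that takes each of the values $1$ and $-1$ exactly $\lfloor m/3\rfloor$ times. For a bundle $S$ let $s=|S|/m$ and $z=\frac1m\sum_{g\in S}\chi(g)$, and set
\[
v(S)=f(s,z)=4s-\tfrac32s^2+\bigl(\tfrac56-s\bigr)z^2 .
\]
Adding an item $g$ moves $(s,z)$ by $(1,\chi(g))/m$. Write $D_e=\partial_s+e\,\partial_z$. On the box $[0,1]\times[-\frac13,\frac13]$, for $e,e'\in\{-1,0,1\}$,
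\begin{align*}
D_ef&=4-3s-z^2+2e\bigl(\tfrac56-s\bigr)z\in\bigl[\tfrac13,5\bigr],\\
D_eD_{e'}f&=-3-2(e+e')z+2ee'\bigl(\tfrac56-s\bigr)\le-3+\tfrac43+\tfrac53=0 .
\end{align*}
So $v$ is submodular and has the stated marginal values. Let $\chi_i=\chi\circ\pi_i^{-1}$. By~\eqref{eq:cells}, with high probability each of the nine values of $(\chi_1,\chi_2)$ is taken by $(\frac19+o(1))m$ items. Assume this from now on.

We first bound the values in an EF allocation $\cA$. The complement of a bundle has parameters $(1-s,-z)$, and
\[
f(s,z)-f(1-s,-z)=(2s-1)\bigl(\tfrac52-z^2\bigr).
\]
Hence $\cA$ is balanced. Thus $u_i(A_i)=\frac{13}8+b_i$, where $b_i=z_i^2/3$ and $z_i=\frac1m\sum_{g\in A_1}\chi_i(g)$. For any signs, the positive values of $\pm\chi_1\pm\chi_2$ add up to $(\frac49+o(1))m$. So $|z_1|+|z_2|\le\frac49+o(1)$. Together with $|z_i|\le\frac13$, this gives $b_i\le\frac9{243}$ and $b_1+b_2\le\frac{10}{243}+o(1)$. By symmetry assume $b_1\ge b_2$, and let $b=\max(b_1,\frac5{243})$. Then
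\[
\tfrac5{243}\le b\le\tfrac9{243},\qquad b_1\le b,\qquad b_2\le\tfrac{10}{243}-b+o(1).
\]

Next we improve on $\cA$. Let $d\in[\frac1{200},\frac1{50}]$. Give agent $2$ all items with $\chi_2=1$, all items with $(\chi_1,\chi_2)=(-1,0)$, and enough items with $(\chi_1,\chi_2)=(0,0)$ to reach size $\lfloor(\frac12-d)m\rfloor$. This is possible because $\frac49<\frac12-d<\frac59$. Agent $1$ gets the rest. Up to $o(1)$, agent $1$'s parameters are $(\frac12+d,\frac19)$ and agent $2$'s are $(\frac12-d,\frac13)$. Their values are $\frac{13}8+G_i(d)+o(1)$, where
\[
G_1(d)=\tfrac52d-\tfrac32d^2+\tfrac1{81}\bigl(\tfrac13-d\bigr),\qquad
G_2(d)=-\tfrac52d-\tfrac32d^2+\tfrac19\bigl(\tfrac13+d\bigr).
\]
Since $G_1(\frac1{200})<0.017$ and $G_1(\frac1{50})>0.05$, we can choose $d$ with $G_1(d)=b+0.0002$. On the whole interval,
\[
G_1(d)+G_2(d)=\tfrac{10}{243}+\tfrac8{81}d-3d^2\ge\tfrac{10}{243}+0.0004,
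\]
as one sees by concavity after checking the endpoints. Hence $G_2(d)\ge\frac{10}{243}-b+0.0002$. Both agents gain at least $0.0002-o(1)$, and their values in $\cA$ are below $1.7$. So both values are multiplied by more than $1.0001$.
\end{proof}

\section{Arbitrary Valuations}\label{sec:general}

In this section valuations need not be monotone or non-negative. Let
\[
r_n=1-(1-1/n)^n ,
\]
so that $r_n>1-1/e>1/2$. If every agent names a bundle of $q$ items, then after renaming these bundles cover about $r_nm$ items. The agents therefore cannot all receive much more than an $r_n$ fraction of what they named. We show that the value of any smaller fraction is compatible with envy-freeness.

\begin{theorem}\label{thm:general}
Fix $n\ge2$, $\delta>0$ and $r\in[1/n,r_n)$. Let $v_1,\dots,v_n$ be arbitrary set functions. Suppose that each agent $i$ has a set $T^0_i$ of size $q$ and a target $\tau_i\in\mathbb{R}$ such that
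\[
\Pr[v_i(S)\ge\tau_i]\ge\delta
\]
when $S$ is uniform among the bundles with $|S|=q$ and $|S\cap T_i^0|=\lceil rq\rceil$. Then, with high probability, there is a balanced EF allocation $\cA$ with $u_i(A_i)\ge\tau_i$ for all $i$.
\end{theorem}

Relabeling a base valuation does not change the distribution of $u_i$, so we may assume that every $T_i^0$ equals $T=[q]$. Let $T_i=\pi_i(T)$. Define
\[
E_i=\{\cA\text{ balanced}: v_i(A_i)\ge\tau_i\text{ and }v_i(A_i)\ge v_i(A_j)\text{ for all }j\}.
\]
We are looking for an allocation $\cA$ with $\pi_i^{-1}(\cA)\in E_i$ for every $i$. The proof consists of four lemmas, in all of which $m$ is sufficiently large.

First, each agent decides, before the renaming, how $T$ should be divided. A \emph{view} is a vector $a$ of $n$ non-negative integers with sum $q$. Let $\Omega(a)$ be the set of balanced allocations with $|A_j\cap T|=a_j$ for all $j$. Put
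\[
\lambda=\frac{r-1/n}{1-1/n},\qquad\lambda_n=\frac{r_n-1/n}{1-1/n},\qquad\gamma=\frac{1-\lambda/\lambda_n}{n(n+1)}>0,\qquad\Delta_i=e_i-\tfrac1n\one,
\]
where $e_i$ is the $i$-th unit vector and $\one$ is the all-ones vector. A view $a$ is \emph{admissible for $i$} if
\begin{equation}\label{eq:adm}
a/q=\tfrac1n\one+\theta\lambda\Delta_i+z\qquad\text{for some }\theta\in\bigl[-\tfrac1{n-1},1\bigr]\text{ and }\|z\|_\infty\le\gamma .
\end{equation}
The entries of $z$ then sum to zero.

\begin{lemma}\label{lem:views}
There is a constant $\delta_1>0$ such that every agent $i$ has an admissible view $a^i$ for which at least a $\delta_1$ fraction of $\Omega(a^i)$ lies in $E_i$.
\end{lemma}

Second, these views can be realized together. For $\sigma\subseteq\agents$, let the \emph{cell} $C_\sigma$ consist of the items that lie in $T_i$ exactly for $i\in\sigma$. Let $m_\sigma=|C_\sigma|$ and $w(\sigma)=n^{-|\sigma|}(1-1/n)^{n-|\sigma|}$. The cell sizes are \emph{typical} if $|m_\sigma-w(\sigma)m|\le m^{2/3}$ for all $\sigma$.

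\begin{lemma}\label{lem:table}
There is a constant $\eta>0$ such that, for all typical cell sizes, there are integers $N(\sigma,j)\ge\eta m$, for $\sigma\subseteq\agents$ and $j\in\agents$, satisfying
\[
\sum_jN(\sigma,j)=m_\sigma,\qquad\sum_\sigma N(\sigma,j)=q,\qquad\sum_{\sigma\ni i}N(\sigma,j)=a^i_j .
\]
\end{lemma}

Fix one such table $N$ for each typical vector of cell sizes. Let $\Lambda$ be the set of allocations with $|A_j\cap C_\sigma|=N(\sigma,j)$ for all $\sigma$ and $j$, and let
\[
\Lambda_i=\{\cA\in\Lambda:\pi_i^{-1}(\cA)\in E_i\},\qquad h_i=|\Lambda_i|/|\Lambda| .
\]
Third, each agent is likely to accept a constant fraction of $\Lambda$.

\begin{lemma}\label{lem:each}
For every $\epsilon>0$ there is a constant $\kappa>0$ such that, conditioned on any typical cell sizes, $\Pr[h_i<\kappa]\le\epsilon$ for every $i$.
\end{lemma}

Finally, large sets $\Lambda_i$ are likely to have a common element.

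\begin{lemma}\label{lem:all}
For every constant $\kappa>0$, conditioned on any $T_1,\dots,T_n$ with typical cell sizes,
\[
\Pr\Bigl[\min_ih_i\ge\kappa\text{ and }\textstyle\bigcap_i\Lambda_i=\emptyset\Bigr]=O(1/m).
\]
\end{lemma}

The four lemmas imply Theorem~\ref{thm:general}. By~\eqref{eq:cells}, the cell sizes are typical with high probability. So for every $\epsilon>0$, the intersection $\bigcap_i\Lambda_i$ is empty with probability at most $n\epsilon+o(1)$. Any allocation in this intersection has the required properties.

\subsection{Choosing a view: The proof of Lemma~\ref{lem:views}}

Fix $i$. Call $t\in\{0,\dots,q\}$ \emph{$p$-good} if a uniform bundle with $q$ items, exactly $t$ of them in $T$, has $v_i$-value at least $\tau_i$ with probability at least $p$. Let $a(t)$ be a view whose $i$-th entry is $t$ and whose other entries are $(q-t)/(n-1)$ rounded up or down.

Suppose $t$ is $p$-good. In a uniform allocation from $\Omega(a(t))$, the best bundle is worth at least $\tau_i$ with probability at least $p$. So there is an index $j=j(t)$ such that, with probability at least $p/n$, bundle $j$ is a best bundle and is worth at least $\tau_i$. This has two consequences.
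\begin{enumerate}
\item[(i)] If $a'(t)$ is obtained from $a(t)$ by exchanging entries $i$ and $j$, then at least a $p/n$ fraction of $\Omega(a'(t))$ lies in $E_i$.
\item[(ii)] The number $a(t)_j$ is $(p/n)$-good.
\end{enumerate}

Let $K=0$ if $n=2$. Otherwise let $K$ be a constant with $(n-1)^{-K}\le\gamma/2$. Start from $t_0=\lceil rq\rceil$, which is $\delta$-good. At step $k$, stop if $j(t_k)=i$ or $k=K$, and otherwise put $t_{k+1}=a(t_k)_{j(t_k)}$. By (ii), $t_k$ is $(\delta/n^k)$-good. Moreover,
\[
\frac{t_{k+1}}q-\frac1n=-\frac1{n-1}\Bigl(\frac{t_k}q-\frac1n\Bigr)+O(1/q),
\]
and therefore
\[
\frac{a(t_k)}q=\frac1n\one+\Bigl(-\frac1{n-1}\Bigr)^k\lambda\Delta_i+O(1/q).
\]
Let $a^i=a'(t_k)$, where $k$ is the last step. By (i), the density bound holds with $\delta_1=\delta/n^{K+1}$. It remains to check admissibility. If $j(t_k)=i$, then $a^i=a(t_k)$, and we take $\theta=(-1/(n-1))^k$. If $j(t_k)\ne i$ and $n=2$, the exchange replaces $\Delta_i$ by $-\Delta_i$, and we take $\theta=-1$. If $j(t_k)\ne i$ and $n\ge3$, then $k=K$, all entries of $a^i/q$ are within $\gamma$ of $1/n$, and we take $\theta=0$. \qed

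\subsection{The views are compatible: The proof of Lemma~\ref{lem:table}}

Let $\theta_i$ and $z^i$ be the parameters of $a^i$ in~\eqref{eq:adm}. We begin with a fractional solution. Draw $\sigma$ from $w$; that is, include each agent independently with probability $1/n$. Given $\sigma$, form a set $\sigma'$ of claimants by including each agent $i$ independently with probability
\[
\tfrac1n+\theta_i\bigl(\ind[i\in\sigma]-\tfrac1n\bigr)\in[0,1].
\]
Then $\sigma'$ also has distribution $w$. Let $J$ be a uniform claimant, or a uniform agent if there are no claimants.

By symmetry $J$ is uniform, and $\Pr[J=i,\ i\in\sigma']=\Pr[\sigma'\ne\emptyset]/n=r_n/n$. Hence $J$ has distribution $\frac1n\one+\lambda_n\Delta_i$ given $i\in\sigma'$, and distribution $\frac1n\one-\frac{\lambda_n}{n-1}\Delta_i$ given $i\notin\sigma'$. Once we know whether $i\in\sigma'$, the variable $J$ is independent of whether $i\in\sigma$. Averaging the two cases shows that $J$ has distribution $\frac1n\one+\theta_i\lambda_n\Delta_i$ given $i\in\sigma$. Now define
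\[
p(j\mid\sigma)=\frac\lambda{\lambda_n}\Pr[J=j\mid\sigma]+\frac{1-\lambda/\lambda_n}n+\sum_{k\in\agents}z^k_j\,\frac{\ind[k\in\sigma]-1/n}{1-1/n}.
\]
These numbers sum to $1$ over $j$, and each is at least $(n+1)\gamma-n\gamma=\gamma$. The last sum has mean $0$, and has mean $z^i_j$ given $i\in\sigma$. So $N_0(\sigma,j)=m\,w(\sigma)\,p(j\mid\sigma)$ satisfies the second and third equations of the lemma. Its entries are at least $\gamma n^{-n}m$.

It remains to round. For $|\sigma|\ge2$, choose integers $N(\sigma,j)$ within $1$ of $m_\sigma\,p(j\mid\sigma)$ and with sum $m_\sigma$. Then define $N(\{i\},j)$ by the third equation, and finally $N(\emptyset,j)$ by the second. The first equation holds for $\sigma=\{i\}$ because $\sum_ja^i_j=q=\sum_{\sigma\ni i}m_\sigma$. It holds for $\sigma=\emptyset$ because $nq=\sum_\sigma m_\sigma$. Since the cell sizes are typical and $N_0$ satisfies the two defining equations, every entry of $N$ is within $O(m^{2/3})$ of the corresponding entry of $N_0$. We can take $\eta=\gamma n^{-n}/2$. \qed

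\subsection{Each agent accepts many allocations: The proof of Lemma~\ref{lem:each}}

A \emph{multislice} is the set of all strings over a finite alphabet with prescribed letter counts. Let $\Sigma$ and $\Gamma$ be finite alphabets, and let $N$ be a non-negative integer matrix indexed by $\Sigma\times\Gamma$, with total $s$. A pair $(y,x)\in\Sigma^s\times\Gamma^s$ has \emph{joint type} $N$ if each pair of letters $(a,b)$ occurs in exactly $N(a,b)$ positions. Let $P_N$ be the uniform distribution on such pairs. Its marginals are uniform on two multislices, which we call $Y_N$ and $X_N$. We write $\dens$ for the density of a subset of a multislice, or of a product of multislices. The following is proved in Appendix~\ref{app:reverse}.

\begin{proposition}\label{prop:reverse}
Fix $\Sigma$, $\Gamma$ and $\eta,\epsilon>0$. There is $\kappa(\epsilon)>0$, depending also on $|\Sigma|$, $|\Gamma|$ and $\eta$, such that the following holds for all large $s$. If all entries of $N$ are at least $\eta s$, and $F\subseteq Y_N$ and $E\subseteq X_N$ have density at least $\epsilon$, then $P_N(F\times E)\ge\kappa(\epsilon)$.
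\end{proposition}

The same statement holds for a product $P_{N_1}\times P_{N_2}$, with constant $\kappa(\epsilon/2)^2$. Indeed, if $F\subseteq Y_{N_1}\times Y_{N_2}$ has density at least $\epsilon$, then at least an $\epsilon/2$ fraction of the strings in $Y_{N_1}$ have a fiber of density at least $\epsilon/2$. The same is true of $E$. Apply the proposition to these two sets of strings, and then to each pair of fibers.

Now fix $i$ and condition on typical cell sizes, which determine $N$. For $g\in\items$, let $y_g$ be the label $\sigma$ of the cell containing $\pi_i(g)$. Before conditioning, the sets $\pi_i^{-1}(T_k)$ for $k\ne i$ are independent uniform sets of size $q$. So after conditioning, $y$ is uniform among the strings that have letter counts $(m_\sigma)$ and satisfy $i\in y_g$ exactly for $g\in T$.

Identify an allocation with the string $x\in\agents^\items$ that lists the owners of the items. Then $\pi_i^{-1}(\Lambda)$ is the set of strings $x$ for which $(y,x)$ has joint type $N$. If $x$ is drawn uniformly from this set, then $(y,x)$ has distribution $P_{N_1}\times P_{N_2}$. Here $N_1$ consists of the rows $\sigma\ni i$ and describes the positions in $T$, while $N_2$ consists of the other rows and describes the positions outside $T$. By Lemma~\ref{lem:table}, $x$ is uniform on $\Omega(a^i)$. Also $h_i=\Pr[x\in E_i\mid y]$.

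Let $\kappa$ be the constant for such products at density $\min(\epsilon,\delta_1)$. Let $F$ be the set of strings $y$ for which $h_i<\kappa$. Then $\Pr[y\in F,\ x\in E_i]<\kappa$. Since $E_i$ has density at least $\delta_1$ in $\Omega(a^i)$, it follows that $\dens(F)<\epsilon$. \qed

\subsection{The agents accept a common allocation: The proof of Lemma~\ref{lem:all}}

We use the multiplicity argument of~\cite{SX,Gow} in the following form. Inner products are taken with respect to the uniform probability measure.

\begin{lemma}\label{lem:mult}
Let $X$ be a product of multislices, each on at least $s$ positions, where $s\ge5$ exceeds the size of every alphabet. Let $G$ be the product of the corresponding symmetric groups. If a positive semidefinite operator $R$ on $\mathbb{R}^X$ commutes with $G$ and vanishes on constant functions, then $\|R\|\le\tr(R)/(s-1)$.
\end{lemma}
\begin{proof}
For $t\ge5$, every irreducible representation of $S_t$ other than the trivial and sign representations has dimension at least $t-1$; see, e.g.,~\cite{JK}. The sign representation does not occur among the functions on one of our multislices, because every string is fixed by a transposition. The irreducible constituents of $\mathbb{R}^X$ are tensor products of constituents of the factors, so the non-trivial ones have dimension at least $s-1$. Since $G$ is transitive, only constant functions are invariant. An eigenspace of $R$ with a positive eigenvalue is preserved by $G$ and is orthogonal to the constants. It therefore has dimension at least $s-1$.
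\end{proof}

Condition on $T_1,\dots,T_n$. The set $\Lambda$ is a product of multislices, one for each cell, and each cell has at least $\eta m$ items. Let $G$ be the group of permutations that preserve every cell. For $U,V\subseteq\Lambda$, put $f=\ind_U-\dens(U)$ and $f'=\ind_V-\dens(V)$. The operator $R\varphi=\E_{g\in G}[\langle\varphi,gf'\rangle\,gf']$ satisfies the hypotheses of Lemma~\ref{lem:mult} and has trace $\|f'\|^2\le1$. Hence
\begin{equation}\label{eq:var}
\E_{g\in G}\Bigl[\bigl(\dens(U\cap gV)-\dens(U)\dens(V)\bigr)^2\Bigr]=\langle f,Rf\rangle=O(1/m).
\end{equation}

Let $g_1,\dots,g_n$ be independent uniform elements of $G$. They preserve every $T_i$, so $(g_i\pi_i)_i$ has the same conditional distribution as $(\pi_i)_i$. Replacing $\pi_i$ by $g_i\pi_i$ replaces $\Lambda_i$ by $g_i\Lambda_i$ and does not change $h_i$. It therefore suffices to fix sets $\Lambda_i$ of density at least $\kappa$, and to show that $\bigcap_ig_i\Lambda_i$ is empty with probability $O(1/m)$.

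Suppose that $\bigcap_{i\le k}g_i\Lambda_i$ has density at least $(\kappa/2)^k$, as it does for $k=1$. By~\eqref{eq:var} and Markov's inequality, its intersection with $g_{k+1}\Lambda_{k+1}$ has density at least $(\kappa/2)^{k+1}$, except with probability $O(1/m)$. A union bound over $k<n$ finishes the proof. \qed

\section{Subadditive and XOS Valuations}

We return to monotone valuations, and apply Theorem~\ref{thm:general} with $T_i^0$ a bundle of size $q$ and value $\beta_i$.

\begin{theorem}\label{thm:shares}
Fix $n\ge2$.
\begin{enumerate}
\item[(a)] For subadditive valuations, with high probability some EF allocation has $u_i(A_i)\ge\beta_i/2$ for all $i$.
\item[(b)] For XOS valuations and any fixed $0<\rho<r_n$, with high probability some EF allocation has $u_i(A_i)\ge\rho\beta_i$ for all $i$.
\end{enumerate}
These allocations are $2$-efficient and $(1/\rho)$-efficient, respectively. The constants $1/2$ and $r_n$ are optimal for the share guarantees, even if envy is allowed and $\beta_i$ is replaced by the maximin share.
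\end{theorem}
\begin{proof}
For (a), take $r=1/2$. Let $S$ be the random bundle of Theorem~\ref{thm:general}. Then $H=S\cap T_i^0$ is a uniform subset of $T_i^0$ of size $\lceil q/2\rceil$. Let $H'$ be $T_i^0\setminus H$, together with a uniform element of $H$ if $q$ is odd. Then $H'$ has the same distribution as $H$, and $v_i(H)+v_i(H')\ge\beta_i$. Hence $v_i(S)\ge v_i(H)\ge\beta_i/2$ with probability at least $\delta=1/2$.

For (b), take $r$ with $\max(\rho,1/2)<r<r_n$. There is a non-negative additive function $f\le v_i$ with $f(T_i^0)=\beta_i$. The variable $f(S\cap T_i^0)$ lies in $[0,\beta_i]$ and has mean at least $r\beta_i$. So it is at least $\rho\beta_i$ with probability at least $\delta=r-\rho$, and the same holds for $v_i(S)$. In both cases Theorem~\ref{thm:general} gives the allocation, and Observation~\ref{obs:ideal} gives its efficiency.

For optimality we use the standard examples built from crossing partitions (cf.~\cite{Fei,GHS}). Fix a balanced partition $(P_1,\dots,P_n)$. In the subadditive case, let a non-empty bundle have value $2$ if it contains some $P_k$, and value $1$ otherwise. The maximin share is $2$. By~\eqref{eq:cells}, with high probability every $\pi_1(P_k)$ meets every $\pi_2(P_l)$. Then in every allocation, agent $1$ or agent $2$ has value at most $1$.

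In the XOS case, let $v_i(S)=\max_k|S\cap P_k|$. The maximin share is $q$. By~\eqref{eq:cells}, with high probability every allocation satisfies
\[
\sum_iu_i(A_i)\le\max_{k_1,\dots,k_n}\Bigl|\bigcup_i\pi_i(P_{k_i})\Bigr|\le(r_n+o(1))m .
\]
So some agent has value at most $(r_n+o(1))q$.
\end{proof}

We can now combine the upper and lower bounds. Let $p_{n,m}(\alpha)$ be the infimum, over all profiles of monotone subadditive base valuations, of the probability that an EF and $\alpha$-efficient allocation exists.

\begin{theorem}\label{thm:phase}
Fix $n\ge2$ and $\alpha\ge1$, and let $m\to\infty$ through multiples of $n$.
\begin{enumerate}
\item[(a)] If $\alpha<\sqrt2$, then $p_{n,m}(\alpha)\to0$.
\item[(b)] If $\sqrt2\le\alpha<2$, then $\limsup p_{n,m}(\alpha)\le(1-1/n)^{n-1}\le1/2$. For $n=2$ the limit exists and equals $1/2$.
\item[(c)] If $\alpha\ge2$, then $p_{n,m}(\alpha)\to1$.
\end{enumerate}
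\end{theorem}
\begin{proof}
By Theorems~\ref{thm:whp}, \ref{thm:two} and~\ref{thm:shares}, it remains to show that $p_{2,m}(\sqrt2)\ge1/2$. If one valuation is identically zero, giving everything to the other agent is EF and $1$-efficient. Otherwise, scale the valuations so that $v_1(\items)=v_2(\items)=2$, and assume that $\beta_1\ge\beta_2$.

Let $A_1=\pi_1(T_1^0)$ and let $A_2$ be its complement. Agent $1$ has value $\beta_1$ and is not envious. The set $\pi_2^{-1}(A_1)$ is a uniform half of $\items$, so with probability at least $1/2$ agent $2$ is not envious either. In that case $u_2(A_2)\ge1$ by subadditivity.

Suppose that $u_i(B_i)>\sqrt2\,u_i(A_i)$ for both agents. From $2\ge u_1(B_1)>\sqrt2\beta_1$ we get both $\beta_1<\sqrt2$ and $|B_1|>q$. Then $|B_2|<q$, so $\beta_2\ge u_2(B_2)>\sqrt2$. This contradicts $\beta_1\ge\beta_2$.
\end{proof}

\section{Conclusion}

For a fixed number of agents and a growing, divisible number of items, random renaming guarantees envy-free allocations with high probability, but it does not guarantee efficient ones. The loss is unbounded for order-consistent valuations. For subadditive valuations, the best factor attainable with high probability is exactly $2$.

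Several questions remain. For $n\ge3$ and $\sqrt2\le\alpha<2$, we do not know whether the bound $(1-1/n)^{n-1}$ in Theorem~\ref{thm:phase} is attained. The best efficiency factors for submodular and XOS valuations are also open; for two agents they lie between $1.0001$ and $4/3$. Finally, our proof of Theorem~\ref{thm:general} needs all $2^n$ cells to be large. It would be interesting to know whether $m\in\omega(n^2)$ items are enough, as they are for the envy-freeness of Round-Robin under order-consistent valuations~\cite{BHPV}.

\appendix

\section{Reverse hypercontractivity: The proof of Proposition~\ref{prop:reverse}}\label{app:reverse}

We generate most positions of $(y,x)$ independently, and use the remaining positions to correct the joint type. The first lemma handles the independent positions. It is a known form of reverse hypercontractivity~\cite{MOS}, and we include a proof for completeness.

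\begin{lemma}\label{lem:product}
Let $Q$ be a distribution on $\Sigma\times\Gamma$ with all probabilities at least $\eta>0$ and with marginals $\mu$ and $\nu$. Let $C=1+\lceil2/\eta^3\rceil$. Then for all $t\ge0$, $F\subseteq\Sigma^t$ and $E\subseteq\Gamma^t$,
\[
Q^t(F\times E)\ge\bigl(\mu^t(F)\,\nu^t(E)\bigr)^C .
\]
\end{lemma}
\begin{proof}
We use induction on $t$; the case $t=0$ is trivial. Condition on the first position, and let $f(a)$ and $g(b)$ be the measures of the fibers of $F$ and $E$. By the induction hypothesis, it suffices to show that
\[
\E_{(a,b)\sim Q}\bigl[(f(a)g(b))^C\bigr]\ge(\E f\cdot\E g)^C
\]
for all non-negative $f$ and $g$. We may assume that $\E f=\E g=1$. Let $\omega=\max(\|f-1\|_\infty,\|g-1\|_\infty)$ and $Z=f(a)g(b)-1$. Then $\E Z=\E[(f-1)(g-1)]\ge-\omega^2$.

Every letter has probability at least $\eta$, so $\max f\ge1+\eta\|f-1\|_\infty$, and likewise for $g$. Hence $Z\ge\eta\omega$ with probability at least $\eta$. Bernoulli's inequality and the binomial theorem give $(1+Z)^C\ge1+CZ+\binom C2\max(Z,0)^2$. Therefore
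\[
\E[(1+Z)^C]\ge1-C\omega^2+\tbinom C2\eta^3\omega^2\ge1.\qedhere
\]
\end{proof}

Below we use two standard consequences of Stirling's formula. Take $t$ independent samples from a distribution $\mu$ on $k$ letters whose probabilities are bounded below by a positive constant. Every vector of letter counts has probability $O(t^{-(k-1)/2})$. For large $t$, every vector of letter counts within $O(\sqrt t)$ of $t\mu$ has probability $\Omega(t^{-(k-1)/2})$.

The second lemma handles the correcting positions, whose joint type will be close to that of two independent strings.

\begin{lemma}\label{lem:near}
Fix $\Sigma$, $\Gamma$ and $\eta,L>0$. Let $W$ be a joint type with total $s$, row sums $s\mu(a)\ge\eta s$ and column sums $s\nu(b)\ge\eta s$. Suppose that $|W(a,b)-s\mu(a)\nu(b)|\le L\sqrt s$ for all $a,b$. Then for all $F\subseteq Y_W$ and $E\subseteq X_W$,
\[
|P_W(F\times E)-\dens(F)\dens(E)|=O(s^{-1/4}).
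\]
\end{lemma}
\begin{proof}
Let $k=|\Sigma|$ and $l=|\Gamma|$. Write $y\sim x$ if $(y,x)$ has joint type $W$. A uniform $y\in Y_W$ is a sample from $\mu^s$ conditioned on an event of probability $\Theta(s^{-(k-1)/2})$. For fixed $x\in X_W$, the event $y\sim x$ prescribes the letter counts of $y$ on each of the $l$ letter classes of $x$. Under $\mu^s$ it has probability $\Omega(s^{-l(k-1)/2})$. Hence
\[
p:=\Pr_{y\in Y_W}[y\sim x]=\Omega\bigl(s^{-(k-1)(l-1)/2}\bigr),
\]
and $p$ does not depend on $x$.

Define $(Mf)(y)=\E_{P_W}[f(x)\mid y]$. Both $M$ and its adjoint $M^*$ preserve constants. With respect to the uniform measure on $X_W$, the operator $M^*M$ has kernel
\[
\varphi(x,x')=p^{-2}\Pr_{y\in Y_W}[y\sim x\text{ and }y\sim x'],
\]
so $\tr((M^*M)^2)=\E_{x,x'}[\varphi(x,x')^2]$, where $x$ and $x'$ are independent and uniform. We claim that this is $O(1)$.

By Hoeffding's inequality, except with probability $e^{-\Omega(s)}$, each of the $l^2$ sets $I_{b,b'}=\{g:x_g=b,\ x'_g=b'\}$ has size at least $\eta^2s/2$. The exceptional pairs contribute $o(1)$, because $\varphi\le p^{-2}$ is bounded by a polynomial in $s$. Fix any other pair, and fix a letter $b_0\in\Gamma$. Under $\mu^s$, the letter counts of $y$ on the sets $I_{b,b'}$ are independent. Condition on the counts for all $b,b'\ne b_0$. The event that $y\sim x$ and $y\sim x'$ then determines the counts on the other $2l-1$ sets. So it has probability $O(s^{-(2l-1)(k-1)/2})$ under $\mu^s$, and probability $O(s^{-(k-1)(l-1)})$ for uniform $y\in Y_W$. Thus $\varphi(x,x')=O(1)$, which proves the claim.

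Apply Lemma~\ref{lem:mult} to $(M^*M)^2$ minus the projection onto the constants. It shows that $M$ has norm $O(s^{-1/4})$ on functions of mean zero. Finally,
\[
P_W(F\times E)-\dens(F)\dens(E)=\langle\ind_F,\,M(\ind_E-\dens(E))\rangle .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reverse}]
Let $s\mu(a)$ and $s\nu(b)$ be the row and column sums of $N$. Put $s_2=\lfloor\eta s/2\rfloor$, $s_1=s-s_2$, and
\[
Q(a,b)=\frac{N(a,b)-s_2\,\mu(a)\nu(b)}{s_1}.
\]
This is a distribution with marginals $\mu$ and $\nu$, and all its probabilities are at least $\eta/2$.

Consider the following experiment, where $L$ is a constant to be chosen. Pick a uniform set $I$ of $s_2$ positions. Outside $I$, draw $(y',x')$ from $Q^{s_1}$, and let $V$ be its joint type. Abort if some entry of $V-s_1Q$ exceeds $L\sqrt s$ in absolute value. Otherwise, every entry of $W=N-V$ is within $L\sqrt s$ of $s_2\mu(a)\nu(b)$, and so is positive for large $s$. Fill the positions in $I$ with a sample from $P_W$, and call the result $(y,x)$.

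Conditioned on not aborting, $(y,x)$ has joint type $N$ and its distribution is invariant under permutations of the positions. So this distribution is $P_N$, and
\[
P_N(F\times E)\ge\Pr[\text{no abort},\ y\in F,\ x\in E].
\]
We bound the right-hand side for each fixed $I$.

Let $F'$ be the set of strings $y'$ outside $I$ that can be completed to an element of $Y_N$, and for which at least an $\epsilon/2$ fraction of the completions lie in $F$. The restriction of a uniform $y\in Y_N$ lies in $F'$ with probability at least $\epsilon/2$. With $k=|\Sigma|$, the probability that this restriction equals a given $y'$ is at most
\[
\mu^{s_1}(y')\cdot\frac{O(s_2^{-(k-1)/2})}{\Omega(s^{-(k-1)/2})}=O(\mu^{s_1}(y')).
\]
Hence $\mu^{s_1}(F')=\Omega(\epsilon)$. Define $E'$ in the same way; then $\nu^{s_1}(E')=\Omega(\epsilon)$. By Lemma~\ref{lem:product}, $Q^{s_1}(F'\times E')\ge\kappa_1$ for a constant $\kappa_1>0$ that does not depend on $L$. By Chebyshev's inequality, the experiment aborts with probability at most $|\Sigma||\Gamma|/L^2$. Choose $L$ so that this is at most $\kappa_1/2$.

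With probability at least $\kappa_1/2$, then, there is no abort and $(y',x')\in F'\times E'$. In that case $Y_W$ and $X_W$ are exactly the sets of completions of $y'$ and $x'$. Their letter frequencies are within $O(s^{-1/2})$ of $\mu$ and $\nu$. So $W$, which has total $s_2$, satisfies the hypotheses of Lemma~\ref{lem:near} with $\eta/2$ and a larger constant in place of $\eta$ and $L$. It follows that $(y,x)\in F\times E$ with conditional probability at least $\epsilon^2/4-o(1)\ge\epsilon^2/8$. We can take $\kappa(\epsilon)=\kappa_1\epsilon^2/16$.
\end{proof}

\end{document}
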